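\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Bounds on the Overuse of Electricity under Average Cost Pricing when Customers Shift Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work compares the demand of strategic electricity customers, who pay the average generation cost, with the socially optimal demand. Valuations are concave, and in the main results prices are convex and strictly increasing. Barreto, Mojica-Nava, and Quijano stated that with $N$ customers and independent time periods the ratio of the two demands is at most $2N/(N+1)$. We show that the exact worst case in that setting is $2-1/N$, and then we remove the independence of the periods. If customers regard the periods as substitutes, as they do with deferrable appliances, daily energy caps, and lossless storage, the ratio lies between $N/(2N-1)$ and $(3N-1)/(N+1)$. Both constants are sharp for any number $T\geq2$ of periods, and we find the sharp range for every share of shiftable energy. When all periods have the same price function and $N$ is unrestricted, the worst ratio of peak loads under substitutes is $(1+o(1))\ln T/\ln\ln T$. In that setting, but with arbitrary concave valuations, the worst ratios are exactly $2T$ for the total demand and $T+1$ for the peak.
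\end{abstract}

\section{Introduction}

\emph{Demand response} (DR) programs try to steer the customers of a smart grid toward the consumption that is best for the system as a whole. Steering is needed when the utility charges the average generation cost, because a customer who raises the price pays the increase only on her own units. The result is a \emph{tragedy of the commons}. For a utility that has to plan energy purchases and capacity, the size of this distortion is best expressed in units of demand.

Barreto, Mojica-Nava, and Quijano \cite{bmq14} compared the demand profile $\bs\xi$ at the Nash equilibrium with the optimal profile $\bs\mu$. For $N$ customers with concave valuations and a convex price, their Theorem~2 states that
\begin{equation}\label{eq:old}
1\leq\frac{\norm{\bs\xi}_1}{\norm{\bs\mu}_1}\leq\frac{2N}{N+1}\leq 2 .
\end{equation}
They deduce that DR can at best halve the peak and the \emph{peak-to-average ratio} (PAR). The analysis treats each time period as a separate market, and they list the absence of time interdependencies among its limitations. This excludes the movement of load from one hour to another, which is a central purpose of DR.

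In this work we find what replaces Eq.~\eqref{eq:old} when the periods are coupled. We also have to revisit the case of independent periods. There the factor two is correct, but the constant $2N/(N+1)$ and the argument given for it are not.

\subsection{Contributions}

All results assume concave valuations and, unless otherwise stated, convex and strictly increasing prices. Our contributions are the following.

1) For customers who regard the periods as substitutes, and who can shift at most a share $\theta$ of the optimal demand, we prove that
\[
\max\Big\{1-\theta,\ \frac{N}{2N-1}\Big\}\leq\frac{\norm{\bs\xi}_1}{\norm{\bs\mu}_1}\leq\min\Big\{2-\frac1N+\frac{N-1}{N}\,\theta,\ \frac{3N-1}{N+1}\Big\}.
\]
Both sides are sharp for all $N\geq2$, $T\geq2$, and $\theta$ (Theorem~\ref{thm:main}). The case $\theta=0$ contains the setting of Eq.~\eqref{eq:old}.

2) We determine how the sharp upper constants, for independent periods and for unrestricted shifting, depend on the curvature of the price. This covers some concave prices as well (Theorem~\ref{thm:order}).

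3) For a price function common to all periods, we find the worst case of the peak load, and we treat arbitrary concave valuations (Theorems~\ref{thm:peak}--\ref{thm:affine}). Table~\ref{tab} collects the answers.

\begin{table}[ht]
\centering
\caption{Supremum of equilibrium value over optimal value ($T\geq2$, any $N$, common convex price)}
\label{tab}
\begin{tabular}{lcc}
\hline
Valuations & Total demand & Peak load\\
\hline
Separable across periods & $2$ & $2$\\
Substitutes & $3$ & $(1+o(1))\ln T/\ln\ln T$\\
Arbitrary concave, affine price & $\frac32+\sqrt{T/2}-O(T^{-1/2})$ & $\frac32+\sqrt{T/2}-O(T^{-1/2})$\\
Arbitrary concave & $2T$ & $T+1$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Literature}

The closest works are \cite{bmq14} and its sequel \cite{bmq19}, which again reports a worst-case factor of two. We take from \cite{bmq14} the model and the use of convexity to compare the two first order conditions within a period. The fact that average cost pricing leads to overuse of a single good is classical; see Moulin and Watts \cite{moulinwatts}.

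Most quantitative results concern surplus or cost rather than quantities. Examples are \cite{johari,moulin08} for resource allocation and cost sharing, \cite{ccs,rs} for atomic splittable congestion games, \cite{jacquot} for hourly billing with fixed daily energy, and \cite{jiang} for strategic storage. Several of our extremal instances have one large customer and many small ones, a pattern familiar from \cite{johari}. We also use the estimate $x(y-x)\leq y^2/4$ in the way that is standard for splittable games \cite{ccs,rs}. Shah and Marden \cite{shah} study equilibrium peaks, but under peak charges. We are not aware of earlier bounds on the demand ratio for coupled periods.

Gross substitutes were introduced in the form relevant here by Kelso and Crawford \cite{kelso}; see also \cite{murota}. Our Definition~\ref{def:sub} is a divisible counterpart of the downward demand-flow property of \cite{segal}. It is well known that network flows generate substitutes \cite{granot,murota}, and Proposition~\ref{prop:net} uses the usual cycle argument. The order $\ln T/\ln\ln T$, and the counting of resources by load level, come from load balancing games with indivisible jobs \cite{czumaj,awerbuch}. In Theorem~\ref{thm:peak} we adapt that counting to divisible, elastic loads and an arbitrary convex price.

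\subsection{Organization of the Paper}

Section~\ref{sec:model} describes the market and the customers. Section~\ref{sec:ineff} contains the results for substitutes, and Section~\ref{sec:general} those for arbitrary concave valuations. Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:concl} concludes. All proofs are collected in the Appendix.

\section{Problem Statement}\label{sec:model}

This section sets up the market, expresses both equilibria in terms of marginal prices, and defines load shifting.

\subsection{Electricity System Model}

There are $N\geq2$ customers, forming the set $\mathcal P$, and $T$ periods. Customer $i$ chooses $\bs q_i=(q_i^1,\dots,q_i^T)\in\R^T_{\geq0}$, and the total demand is $\norm{\bs q}_1=\sum_{i,k}q_i^k$. Generating $z$ units in period $k$ costs $C_k(z)=z\,p_k(z)$, and each unit is sold at the average cost $p_k(z)$. The surplus of customer $i$ is therefore
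\[
U_i(\bs q)=v_i(\bs q_i)-\sum\nolimits_{k}q_i^k\,p_k\Big(\sum\nolimits_{j}q_j^k\Big).
\]
The next two assumptions hold throughout.

\begin{assumption}
Each valuation $v_i:\R^T_{\geq0}\to\R\cup\{-\infty\}$ is concave and is finite somewhere.
\end{assumption}

The value $-\infty$ encodes consumption constraints. A valuation is \emph{separable} if $v_i(\bs q_i)=\sum_k v_i^k(q_i^k)$. This is the case of independent periods.

\begin{assumption}
The prices have \emph{order} $d>0$. That is, each $p_k:\R_{\geq0}\to\R_{\geq0}$ is continuous, it is differentiable for $z>0$, and $z^{1-d}p_k'(z)$ is positive and non-decreasing.
\end{assumption}

Order $1$ means convex and strictly increasing, and we refer to such prices simply as \emph{convex}. The price $\beta z^d+b$, with $\beta>0$ and $b\geq0$, has order $d$. The price is \emph{common} if $p_1=\dots=p_T=p$. We set $0\cdot p_k'(0)=0$.

\begin{remark}
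Strict monotonicity cannot be dropped. If the price is a constant $c$ and $v_i(q)=cq$, then every profile is both optimal and a Nash equilibrium.
\end{remark}

\subsection{Market Equilibrium}

The \emph{demand set} of a valuation $v$ at the linear prices $\bs\pi\in\R^T$ is
\[
D_v(\bs\pi)=\arg\max\nolimits_{\bs x}\ \{v(\bs x)-\bs\pi\cdot\bs x\}.
\]

\subsubsection{Optimal Equilibrium}
A profile $\bs\mu$ is optimal if it maximizes $\sum_iU_i$. Its loads and marginal costs are
\[
M_k=\sum\nolimits_i\mu_i^k,\qquad \rho^k=C_k'(M_k).
\]

\subsubsection{Nash Equilibrium}
A profile $\bs\xi$ is a Nash equilibrium if each $\bs\xi_i$ maximizes $U_i(\cdot,\bs\xi_{-i})$. Its loads, and the marginal prices perceived by customer $i$, are
\[
X_k=\sum\nolimits_i\xi_i^k,\qquad \pi_i^k=p_k(X_k)+\xi_i^k\,p_k'(X_k).
\]

The two profiles are compared through the \emph{price gaps}
\begin{equation}\label{eq:gap}
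\delta_i^k=\pi_i^k-\rho^k=p_k(X_k)+\xi_i^k\,p_k'(X_k)-C_k'(M_k).
\end{equation}

\begin{lemma}\label{lem:foc}
(i) A profile $\bs\xi$ is a Nash equilibrium if and only if $\bs\xi_i\in D_{v_i}(\bs\pi_i)$ for all $i$. A profile $\bs\mu$ is optimal if and only if $\bs\mu_i\in D_{v_i}(\bs\rho)$ for all $i$.

(ii) A Nash equilibrium and an optimum satisfy
\begin{equation}\label{eq:mono}
\bs\delta_i\cdot(\bs\xi_i-\bs\mu_i)\leq0\qquad\text{for all }i\in\mathcal P.
\end{equation}
Conversely, any two non-negative profiles that satisfy Eq.~\eqref{eq:mono} are a Nash equilibrium and an optimum for some finite, non-decreasing, concave valuations.
\end{lemma}

From now on $\bs\xi$ is any Nash equilibrium and $\bs\mu\neq\bs0$ is any optimum. They need not be unique or interior. The peak loads are $\norm{\bs X}_\infty$ and $\norm{\bs M}_\infty$.

\subsection{Customers That Shift Load}

We model load shifting by requiring that a customer never moves energy, in net terms, into the periods whose prices have risen the most. We write $[z]_+=\max\{z,0\}$.

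\begin{definition}\label{def:sub}
A valuation $v$ is a \emph{substitutes valuation} if
\begin{equation}\label{eq:sub}
\sum\nolimits_{k:\ \hat\pi^k-\pi^k>\lambda}(\hat x^k-x^k)\leq0
\end{equation}
for all $\bs\pi,\hat{\bs\pi}\in\R^T$, $\bs x\in D_v(\bs\pi)$, $\hat{\bs x}\in D_v(\hat{\bs\pi})$, and $\lambda\geq0$. Its \emph{shiftable energy} $s(v)$ is the supremum, over the same prices and demands, of
\[
\sum\nolimits_{k:\ \hat\pi^k>\pi^k}[\hat x^k-x^k]_+ .
\]
\end{definition}

A separable valuation satisfies $(\hat\pi^k-\pi^k)(\hat x^k-x^k)\leq0$ in each period. Hence it is a substitutes valuation with $s(v)=0$.

Many models of flexible demand have the following form. Take a finite directed graph with a ground node, from which $T$ \emph{purchase arcs} $e_1,\dots,e_T$ lead to other nodes. Give each arc $e$ of the graph a concave function $w_e:\R_{\geq0}\to\R\cup\{-\infty\}$. The associated \emph{network valuation} is
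\[
v(\bs x)=\max\Big\{\sum\nolimits_e w_e(f_e):\ \bs f\geq\bs0\text{ is a circulation and }f_{e_k}=x^k\text{ for all }k\Big\}.
\]
Here and in the next result, maxima are assumed to be attained unless they equal $-\infty$.

\begin{proposition}\label{prop:net}
(i) Every network valuation is a substitutes valuation.

(ii) Suppose that $v(\bs x)=\max\{v_{\rm b}(\bs y)+v_{\rm f}(\bs z):\bs y+\bs z=\bs x\}$, where the valuation $v_{\rm b}$ is separable and the valuation $v_{\rm f}$ is finite only if $\norm{\bs z}_1\leq E$. Then $s(v)\leq E$.
\end{proposition}

To see the scope of this class, let $e_k$ end at a node that represents period $k$. Immediate consumption is an arc from that node back to the ground. A deferrable appliance is a node fed by capacitated arcs from the periods in which it may run, and its return arc carries its energy requirement or valuation. A lossless battery is a chain of nodes linked to the periods in both directions. A daily cap is obtained by routing all return arcs through one capacitated arc. In particular, the class contains the capped customers of \cite[Sec.~IV]{bmq14} and the customers of \cite{jacquot}.

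\section{Electricity System Inefficiency}\label{sec:ineff}

We first examine Eq.~\eqref{eq:old} in its own setting. Then we state the main result and study the price curvature and the peak.

\subsection{Independent Periods}

In \cite{bmq14}, Eq.~\eqref{eq:old} is derived from the claim that $\mu_i\leq\xi_i$ for every $i$. The proof of that claim infers from $\mu_j>\xi_j$ that the aggregate surplus increases with $q_j$ at $\bs\xi$. This does not follow for a concave function of several variables, and both conclusions can fail.

\begin{proposition}\label{prop:counter}
Let $T=1$, $p(z)=z$, and $N\geq2$. There are increasing, strictly concave valuations, differentiable for $q>0$, with $v_i(0)=0$ and $v_i'(0)=\infty$, for which $\bs\xi$ and $\bs\mu$ are unique and positive, $\mu_1>\xi_1$, and $\norm{\bs\xi}_1/\norm{\bs\mu}_1$ is arbitrarily close to $2-1/N$. The slopes $v_i'(0)$ may also be taken finite and arbitrarily large.
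\end{proposition}

The condition on $v_i'(0)$ ensures the interiority assumption of \cite{bmq14}. Note that $2-1/N>2N/(N+1)$ for all $N\geq2$.

\subsection{Total Demand with Load Shifting}

We say that the \emph{shiftable share} is at most $\theta\in[0,\infty]$ if $\sum_is(v_i)\leq\theta\norm{\bs\mu}_1$. The value $\theta=\infty$ imposes no restriction. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that the prices are convex (and possibly different in each period), that all valuations are substitutes valuations, and that the shiftable share is at most $\theta$. Then
\begin{equation}\label{eq:main}
\max\Big\{1-\theta,\ \frac{N}{2N-1}\Big\}\leq\frac{\norm{\bs\xi}_1}{\norm{\bs\mu}_1}\leq\min\Big\{2-\frac1N+\frac{N-1}{N}\,\theta,\ \frac{3N-1}{N+1}\Big\}.
\end{equation}
For every $N\geq2$, $T\geq2$, and $\theta$, neither bound can be improved, even with a common price.
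\end{theorem}

The limit three has a simple origin. Small customers fill a period up to twice its optimal load. A large customer perceives a higher marginal price than they do, so she leaves that period and consumes the same energy at another time. The theorem shows that longer chains of displacements, over any number of periods, add nothing to the total.

The lower bound shows that with load shifting there need not be overuse at all. A program that implements the optimum may remove almost two thirds of the demand, but it may also nearly double it.

\subsection{Curvature of the Price}

For prices of order $d$, define
\[
g(r)=\frac{d+1-r^d}{d\,r^{d-1}},\qquad r_1=\Big(\frac{N(d+1)}{N+d}\Big)^{1/d},
\]
and let $r_0$ be the solution of $r-1=(N-1)g(r)$ with $r\geq1$. We check in the Appendix that it is unique and that $1<r_1<r_0<(d+1)^{1/d}$. For $d=1$ we have $r_1=2N/(N+1)$ and $r_0=2-1/N$.

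\begin{theorem}\label{thm:order}
Suppose that the prices have order $d>0$.

(i) If all valuations are separable, then $M_k\leq X_k\leq r_0M_k$ in every period.

(ii) If all valuations are substitutes valuations, then $\norm{\bs\xi}_1\leq\big(1+\frac{N-1}{N}r_1\big)\norm{\bs\mu}_1$, and the lower bound in Eq.~\eqref{eq:main} remains valid.

For all $N\geq2$ and $d>0$ the two upper bounds are sharp, the first for $T\geq1$ and the second for $T\geq2$.
\end{theorem}

As $N$ grows, the two constants tend to $(d+1)^{1/d}$ and $1+(d+1)^{1/d}$. A cubic generation cost $C(z)=z^3$ gives $\sqrt3$ and $1+\sqrt3$. The cost $C(z)=z^{3/2}$, whose price is concave, gives $9/4$ and $13/4$.

\subsection{Peak Demand}

With separable valuations and convex prices, Theorem~\ref{thm:order} bounds the ratio of the peaks by $2-1/N$. Under load shifting, chains of displacements do affect the peak, and there is no constant bound. Let $n_T$ be the least positive integer with $n_T!\geq T$, so that $n_T=(1+o(1))\ln T/\ln\ln T$.

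\begin{theorem}\label{thm:peak}
With substitutes valuations and a common convex price,
\[
\norm{\bs X}_\infty\leq(n_T+2)\norm{\bs M}_\infty .
\]
Conversely, as $T\to\infty$ there are such systems with $p(z)=z$, $N=T$, a flat optimal load, $\norm{\bs\xi}_1=\norm{\bs\mu}_1$, and a shiftable share that tends to zero, in which
\[
\norm{\bs X}_\infty\geq(1-o(1))\frac{\ln T}{\ln\ln T}\,\norm{\bs M}_\infty .
\]
\end{theorem}

\begin{remark}
The PAR of a load $\bs X$ is $T\norm{\bs X}_\infty/\norm{\bs X}_1$. In the setting of Theorem~\ref{thm:peak}, the equilibrium PAR is at most $(2-1/N)(n_T+2)$ times the optimal PAR, by Theorem~\ref{thm:main}. The systems in Theorem~\ref{thm:peak} show that the order $\ln T/\ln\ln T$ is attained.
\end{remark}

\section{Inefficiency with General Valuations}\label{sec:general}

Energy in different periods can also be complementary, for instance in an industrial process with several stages. The next result assumes nothing about the valuations beyond concavity. For $T=1$, each of its inequalities is the factor two of Eq.~\eqref{eq:old}.

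\begin{theorem}\label{thm:general}
With arbitrary concave valuations and a common convex price,
\[
\norm{\bs X}_\infty\leq2\norm{\bs\mu}_1,\qquad
\norm{\bs\xi}_1\leq2T\norm{\bs\mu}_1,\qquad
\norm{\bs X}_\infty\leq(T+1)\norm{\bs M}_\infty .
\]
For every $T$, none of the three constants can be lowered if $N$ is unrestricted.
\end{theorem}

The extremal prices have a sharp bend. A quadratic generation cost leads to slower growth.

\begin{theorem}\label{thm:affine}
With arbitrary concave valuations and a common price $p(z)=\beta z+b$, where $\beta>0$ and $b\geq0$,
\begin{equation}\label{eq:ball}
\norm{\bs X-\tfrac32\bs M}_2\leq\norm{\bs M}_2/\sqrt2 .
\end{equation}
For $T\geq2$, the suprema of $\norm{\bs\xi}_1/\norm{\bs\mu}_1$ and of $\norm{\bs X}_\infty/\norm{\bs M}_\infty$, over all $N$ and all valuations, both lie between $\frac32+\sqrt{(T-1)/2}$ and $\frac32+\sqrt{T/2}$.
\end{theorem}

\begin{remark}
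Unlike Theorem~\ref{thm:main}, these results need a common price. Take $N=T=2$, $p_1(z)=z$, and $p_2(z)=\epsilon z$. The profiles $\bs\xi_1=\bs\mu_1=(1,0)$, $\bs\mu_2=\bs0$, and $\bs\xi_2=\frac14(1,\epsilon^{-1/2})$ satisfy Eq.~\eqref{eq:mono} with equality. By Lemma~\ref{lem:foc}, the demand ratio is unbounded as $\epsilon\to0$.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

The following examples use $p(z)=z$ in all periods. Thus $\rho^k=2M_k$ and $\pi_i^k=X_k+\xi_i^k$, and each example can be checked with Lemma~\ref{lem:foc}.

\subsection{Independent Periods}

Let $N=2$ and $T=1$, with $v_i(0)=0$ and
\[
v_1'(q)=22\,(q/10)^{-\gamma_1},\quad \gamma_1=\frac{\ln(12/11)}{\ln(10/9)},\qquad
v_2'(q)=22\,q^{-\gamma_2},\quad \gamma_2=\frac{\ln(22/21)}{\ln 6}.
\]
Both exponents lie in $(0,1)$. Since $v_1'(10)=v_2'(1)=22$, the optimum is $\bs\mu=(10,1)$. Since $v_1'(9)=24$ and $v_2'(6)=21$, the equilibrium is $\bs\xi=(9,6)$. The ratio $15/11$ exceeds the value $4/3$ in Eq.~\eqref{eq:old}.

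\subsection{Overuse Beyond a Factor of Two}

Let $N=5$ and $T=24$. Customer 1 needs exactly $37$ units during the day and gains $74$ for each unit taken in period 1. The others consume only in period 1 and value each unit at $74$. It is optimal for customer 1 to take $37$ units in period 1 and for the others to take nothing. In equilibrium she takes $14$ units in period 1 and one unit in each other period, while the others take $12$ each. The ratio is $85/37\approx2.30$, and the bound in Theorem~\ref{thm:main} is $7/3\approx2.33$.

\subsection{Underuse}

Let $N=T=2$. Customer 1 consumes only in period 1 and values each unit at $14$. Customer 2 needs exactly two units and gains $10$ for each unit taken in period 1. Then $\bs\mu_1=(7,0)$ and $\bs\mu_2=(0,2)$, whereas $\bs\xi_1=(6,0)$ and $\bs\xi_2=(2,0)$. The ratio is $8/9$.

\section{Conclusions and Future Directions}\label{sec:concl}

With convex prices, the worst overuse caused by average cost pricing depends on how the valuations couple the periods. It is a factor of two for independent periods and three for substitutes. For arbitrary concave valuations and a common price it is $2T$. The peak is more fragile than the total demand, since a vanishing shiftable share already makes its ratio unbounded as $T$ grows. It would be useful to know the exact dependence on $N$ in Theorems~\ref{thm:peak}--\ref{thm:affine}, and whether the bounds extend to correlated equilibria.

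\subsection{Limitations}

The results concern pure equilibria and divisible consumption. Storage with losses need not satisfy Definition~\ref{def:sub}, and then only Section~\ref{sec:general} applies. The extremal systems contain customers with a large share of the load of some period, so a market without such customers may admit better constants.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
(i) Let $h(z)=z^{1-d}p_k'(z)$. For fixed $y\geq0$, the derivative of $q\mapsto q\,p_k(y+q)$ is
\[
p_k(y+q)+\frac{q}{y+q}\,(y+q)^d\,h(y+q),
\]
or $p_k(0)$ if $y=q=0$. It is strictly increasing in $q$. Thus each bill is convex in the customer's own consumption, and $C_k'$ is strictly increasing.

Let $V$ be concave, and let $B$ be convex and differentiable. Then $\bs x$ maximizes $V-B$ if and only if it maximizes $\bs y\mapsto V(\bs y)-\nabla B(\bs x)\cdot\bs y$. Sufficiency follows from the convexity of $B$. For necessity, optimality and concavity give
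\[
t\,(V(\bs y)-V(\bs x))\leq B(\bs x+t(\bs y-\bs x))-B(\bs x),\qquad 0<t\leq1,
\]
and we divide by $t$ and let $t\to0$. We apply this fact to each customer's problem and to the social problem. The linearized social problem splits across customers.

(ii) Adding the inequalities $v_i(\bs\xi_i)-v_i(\bs\mu_i)\geq\bs\pi_i\cdot(\bs\xi_i-\bs\mu_i)$ and $v_i(\bs\mu_i)-v_i(\bs\xi_i)\geq\bs\rho\cdot(\bs\mu_i-\bs\xi_i)$ gives Eq.~\eqref{eq:mono}. For the converse take
\begin{equation}\label{eq:two}
v_i(\bs x)=\min\{\bs\pi_i\cdot\bs x,\ \bs\rho\cdot\bs x+\bs\delta_i\cdot\bs\mu_i\}.
\end{equation}
The two terms are equal at $\bs\mu_i$, so $\bs\mu_i\in D_{v_i}(\bs\rho)$. By Eq.~\eqref{eq:mono} the first term attains the minimum at $\bs\xi_i$, so $\bs\xi_i\in D_{v_i}(\bs\pi_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
(i) The function $v$ is concave, being a partial maximum of a concave function. Let the circulations $\bs f$ and $\hat{\bs f}$ attain $v(\bs x)$ and $v(\hat{\bs x})$, and put $w(\bs f)=\sum_ew_e(f_e)$. By the conformal decomposition of circulations \cite{rock}, $\hat{\bs f}-\bs f$ is a finite sum of terms $\alpha\bs\chi$. In each term $\alpha>0$, the vector $\bs\chi$ is the signed incidence vector of a simple cycle, and each non-zero $\chi_e$ has the sign of $\hat f_e-f_e$.

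Fix one term, and let $\bs c$ be the restriction of $\bs\chi$ to the purchase arcs. The numbers $f_e+\alpha\chi_e$ and $\hat f_e-\alpha\chi_e$ lie between $f_e$ and $\hat f_e$ and have the same sum as these. Concavity, followed by the optimality of $\bs f$ and $\hat{\bs f}$, gives
\[
0\leq w(\bs f+\alpha\bs\chi)-w(\bs f)+w(\hat{\bs f}-\alpha\bs\chi)-w(\hat{\bs f})\leq-\alpha\,(\hat{\bs\pi}-\bs\pi)\cdot\bs c .
\]
A simple cycle visits the ground at most once, so $\bs c$ has at most one entry $+1$ and at most one entry $-1$. If $c^k=1$ and $\hat\pi^k-\pi^k>\lambda\geq0$, the inequality forces an entry $c^l=-1$ with $\hat\pi^l-\pi^l\geq\hat\pi^k-\pi^k>\lambda$. Hence each term contributes at most zero to the sum in Eq.~\eqref{eq:sub}.

(ii) Let $\bs x=\bs y+\bs z$ and $\hat{\bs x}=\hat{\bs y}+\hat{\bs z}$ be maximizing decompositions. Then $\bs y\in D_{v_{\rm b}}(\bs\pi)$ and $\hat{\bs y}\in D_{v_{\rm b}}(\hat{\bs\pi})$. If $\hat\pi^k>\pi^k$, then $\hat y^k\leq y^k$, and so $[\hat x^k-x^k]_+\leq\hat z^k$. The sum of these terms is at most $E$.
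\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For small $\eta>0$ let
\[
\bs\mu=(1-(N-1)\eta,\ \eta,\dots,\eta),\qquad \bs\xi=(1-N\eta,\ 1/N,\dots,1/N).
\]
Then $M=1$, $\rho=2$, and $X=2-1/N-N\eta$. Customer 1 has $\xi_1<\mu_1$ and $\pi_1=3-1/N-2N\eta>2$. Each $j\geq2$ has $\xi_j>\mu_j$ and $0<\pi_j=2-N\eta<2$. We can therefore choose a continuous, positive, strictly decreasing $v_i'$ with $v_i'(\mu_i)=2$ and $v_i'(\xi_i)=\pi_i$. It can be taken integrable at zero, with an infinite or an arbitrarily large limit there. By Lemma~\ref{lem:foc}, $\bs\mu$ is optimal and $\bs\xi$ is an equilibrium.

The optimum is unique by strict concavity. So is the equilibrium, because its conditions are the optimality conditions of the strictly concave function $\sum_iv_i(q_i)-\frac12(\norm{\bs q}_1^2+\norm{\bs q}_2^2)$.
\end{proof}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:order} share two lemmas, which hold for every order $d$. We first record some facts about $g$. We have $g(1)=1$, and $g'(r)=((1-d^2)r^{-d}-1)/d<0$ for $r\geq1$. Direct substitution gives $r_1>1$ and $g(r_1)=r_1/N$. Hence the function
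\[
\phi(r)=1+(N-1)g(r)-r
\]
is strictly decreasing on $[1,\infty)$, with $\phi(r_1)=1-g(r_1)>0$ and $\phi((d+1)^{1/d})<0$. Its unique zero is $r_0$, and $r_1<r_0<(d+1)^{1/d}$.

In each period we split the customers according to the sign of their price gap:
\[
\mathcal A_k=\{i:\delta_i^k\leq0\},\qquad
a_k=\sum_{i\in\mathcal A_k}(\xi_i^k-\mu_i^k),\qquad
u_k=\sum_{i\notin\mathcal A_k}(\xi_i^k-\mu_i^k).
\]
Thus $X_k-M_k=a_k+u_k$.

\begin{lemma}\label{lem:period}
The following hold in every period (we omit the index $k$).

(i) If $a>0$, then $a\leq\frac{N-1}{N}X$.

(ii) If $a>0$ and $X\geq M$, then $M>0$ and $a\leq(N-1)M\,g(X/M)$.

(iii) $a\leq\frac{N-1}{N}r_1M$.

(iv) If $X<M$, then $\delta_i<0$ for all $i$.
\end{lemma}

\begin{proof}
Let $a>0$, so that $\mathcal A\neq\emptyset$ and $X>0$. Then $M>0$, since otherwise $\delta_i\geq p(X)-p(0)>0$ for all $i$. Put $r=X/M$. For $z\geq M$ we have $p'(z)\geq p'(M)(z/M)^{d-1}$. Therefore, if $r\geq1$, Eq.~\eqref{eq:gap} gives
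\[
\delta_i\geq p'(M)\Big(M\,\frac{r^d-1}{d}+\xi_i\,r^{d-1}-M\Big),
\]
and consequently
\begin{equation}\label{eq:small}
0\leq\xi_i\leq M g(r)\qquad\text{for all } i\in\mathcal A .
\end{equation}

Suppose that $\mathcal A\neq\mathcal P$. Since $\delta_i$ increases with $\xi_i$, the set $\mathcal A$ omits a largest consumer, who takes at least $X/N$. As $a\leq\sum_{i\in\mathcal A}\xi_i$, this gives (i), and Eq.~\eqref{eq:small} gives (ii).

Suppose that $\mathcal A=\mathcal P$. Then $a=X-M$, so $r>1$ and $g(r)\leq1$. By Eq.~\eqref{eq:small}, $X\leq NMg(r)\leq NM$. Hence $a\leq X-X/N$, and also $a\leq NMg(r)-M\leq(N-1)Mg(r)$.

Part (iii) is trivial if $a\leq0$. Otherwise it follows from (i) when $X\leq r_1M$, and from (ii) and $g(X/M)\leq g(r_1)=r_1/N$ when $X>r_1M$. Part (iv) holds because $\pi_i\leq C'(X)<C'(M)$.
\end{proof}

Our examples use a \emph{deferring customer of size $t$}. She has a fixed consumption vector, plus $t$ units that she must divide between two given periods $k$ and $l$. She gains $\rho^k-\rho^l$ for each of these units placed in period $k$. This is a network valuation with $s(v)\leq t$, by Proposition~\ref{prop:net}. At the prices $\bs\rho$ every division is in her demand set. At the prices $\bs\pi_i$ it is optimal to place all $t$ units in whichever of the two periods has the smaller gap, or in either one if the gaps are equal.

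\begin{lemma}\label{lem:example}
Let $r\in(r_1,r_0]$, $t=\phi(r)$, and $T\geq2$. There is a system with substitutes valuations and a common price of order $d$ in which
\[
\norm{\bs\mu}_1=1,\qquad \sum\nolimits_is(v_i)\leq t,\qquad \norm{\bs\xi}_1=1+(N-1)g(r).
\]
For $r=r_0$ the valuations are separable and one period suffices.
\end{lemma}

\begin{proof}
Put $y=g(r)>0$. We have $t\geq0$ because $r\leq r_0$. Also $1-t=r-(N-1)y>y$, because $r>r_1=Ng(r_1)>Ny$.

For $0<\epsilon<1$ let $p(z)=\int_0^z\tau^{d-1}h(\tau)\,\mathrm d\tau$, where $h$ is continuous and non-decreasing, equal to $\epsilon d$ on $[0,t]$ and to $d$ on $[1,\infty)$. Consumption after period 2 is constrained to be zero. For $j\geq2$ set
\[
\bs\mu_1=(1,0),\qquad\bs\mu_j=(0,0),\qquad\bs\xi_1=(1-t,\,t),\qquad\bs\xi_j=(y,0).
\]
Then $X_1=r$, and
\[
\delta_j^1=r^d-1+d\,y\,r^{d-1}-d=0,\qquad
\delta_1^1=d\,r^{d-1}(1-t-y)>0,\qquad
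\delta_1^2=\epsilon(d+1)t^d .
\]
Choose $\epsilon$ so that $\delta_1^2\leq\delta_1^1$. Let customer 1 be a deferring customer of size $t$ with fixed consumption $(1-t,0)$. Let each other customer consume only in period 1, with a linear valuation of slope $\rho^1$. By Lemma~\ref{lem:foc}, $\bs\mu$ is optimal and $\bs\xi$ is an equilibrium. If $r=r_0$, then $t=0$ and period 2 is not used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $Z^+=\sum_k[u_k]_+$ and $Z^-=\sum_k[-u_k]_+$. Apply Definition~\ref{def:sub} with $(\bs\pi,\bs x)=(\bs\rho,\bs\mu_i)$, $(\hat{\bs\pi},\hat{\bs x})=(\bs\pi_i,\bs\xi_i)$, and $\lambda=0$. Summing over $i$ gives
\begin{equation}\label{eq:Z}
Z^+\leq Z^-,\qquad Z^+\leq\sum\nolimits_is(v_i)\leq\theta\norm{\bs\mu}_1 .
\end{equation}
With Lemma~\ref{lem:period}(iii) we obtain
\begin{equation}\label{eq:up}
\norm{\bs\xi}_1-\norm{\bs\mu}_1=\sum\nolimits_ka_k+Z^+-Z^-\leq\frac{N-1}{N}\,r_1\norm{\bs\mu}_1 .
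\end{equation}
For $d=1$ this is the bound $(3N-1)/(N+1)$.

Next we claim that for $d=1$,
\[
a_k\leq\frac{N-1}{N}\big(M_k+[-u_k]_+\big).
\]
This is trivial if $a_k\leq0$, so let $a_k>0$. If $X_k<M_k$, it follows from Lemma~\ref{lem:period}(i). Otherwise Lemma~\ref{lem:period}(ii), with $g(r)=2-r$, gives
\[
a_k\leq(N-1)(2M_k-X_k)=(N-1)(M_k-a_k-u_k),
\]
and we solve for $a_k$. Summing the claim over $k$ and using Eq.~\eqref{eq:Z},
\[
\norm{\bs\xi}_1-\norm{\bs\mu}_1\leq\frac{N-1}{N}\norm{\bs\mu}_1+Z^+-\frac{Z^-}{N}
\leq\frac{N-1}{N}\big(\norm{\bs\mu}_1+Z^+\big)\leq\frac{N-1}{N}(1+\theta)\norm{\bs\mu}_1 .
\]

\emph{Lower bound.} We now apply Definition~\ref{def:sub} with the two pairs exchanged. By Lemma~\ref{lem:period}(iv),
\[
\norm{\bs\mu}_1-\norm{\bs\xi}_1\leq\sum_{k:\,X_k<M_k}(M_k-X_k)\leq\sum_i\sum_{k:\,\delta_i^k<0}[\mu_i^k-\xi_i^k]_+\leq\theta\norm{\bs\mu}_1 .
\]
This is the bound $1-\theta$. For the other one, let $\mathcal B_k=\{i:\delta_i^k\geq0\}$. By Eq.~\eqref{eq:sub},
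\[
\norm{\bs\mu}_1-\norm{\bs\xi}_1\leq\sum\nolimits_k\sum\nolimits_{i\in\mathcal B_k}(\mu_i^k-\xi_i^k).
\]
If $\mathcal B_k\neq\emptyset$, then $M_k\leq X_k$ by Lemma~\ref{lem:period}(iv), and $\mathcal B_k$ contains a largest consumer of period $k$. The inner sum is then at most $M_k-X_k/N\leq(1-1/N)X_k$. Hence $\norm{\bs\mu}_1\leq(2-1/N)\norm{\bs\xi}_1$.

\emph{Sharpness of the upper bound.} Take $d=1$ in Lemma~\ref{lem:example}. Then $t=2N-1-Nr$ ranges over $[0,\frac{N-1}{N+1})$, and $\norm{\bs\xi}_1=1+\frac{N-1}{N}(1+t)$. If $\theta<\frac{N-1}{N+1}$ we take $t=\theta$. Otherwise we let $t\to\frac{N-1}{N+1}$.

\emph{Sharpness of the lower bound.} For $\theta=0$, customers with fixed consumption give the ratio $1$. For $\theta>0$, let $0<\eta<t<\frac{N-1}{N}$. Choose a convex price with $p(0)=0$, $p'=\eta$ on $[0,t]$, $p'(1)=1$, and $p'(1+\eta)=1/(1-t)$. Consumption after period 2 is constrained to be zero. For $j\geq2$ set
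\[
\bs\mu_1=(1,0),\quad\bs\mu_j=\Big(0,\frac{t}{N-1}\Big),\quad\bs\xi_1=(1+\eta-t,\,0),\quad\bs\xi_j=\Big(\frac{t}{N-1},0\Big).
\]
Then $X_1=1+\eta$, and
\[
\delta_1^1\geq\frac{1+\eta-t}{1-t}-1>0,\qquad
\delta_j^1\leq\frac{\eta}{1-t}+\frac{t}{(N-1)(1-t)}-1,\qquad
\delta_j^2=-2\eta t .
\]
Since $t<(N-1)(1-t)$, we have $\delta_j^1<\delta_j^2$ for small $\eta$. Let each $j\geq2$ be a deferring customer of size $t/(N-1)$ with no fixed consumption. Let customer 1 consume only in period 1, with the one-dimensional valuation in Eq.~\eqref{eq:two}, which applies because $\delta_1^1(\xi_1^1-\mu_1^1)<0$.

By Lemma~\ref{lem:foc}, $\bs\mu$ is optimal and $\bs\xi$ is an equilibrium. The shiftable share is at most $t/(1+t)$, and the demand ratio tends to $1/(1+t)$ as $\eta\to0$. If $\theta<\frac{N-1}{2N-1}$ we take $t/(1+t)=\theta$. Otherwise we let $t\to\frac{N-1}{N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
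(i) Separability gives $\delta_i^k(\xi_i^k-\mu_i^k)\leq0$ for all $i$ and $k$. If $X_k<M_k$, Lemma~\ref{lem:period}(iv) would give $\xi_i^k\geq\mu_i^k$ for all $i$, a contradiction. Moreover $u_k\leq0$. So if $X_k>M_k$, then $a_k>0$, and Lemma~\ref{lem:period}(ii) gives
\[
X_k-M_k\leq a_k\leq(N-1)M_k\,g(X_k/M_k).
\]
Thus $\phi(X_k/M_k)\geq0$, that is, $X_k\leq r_0M_k$.

(ii) Neither Eq.~\eqref{eq:up} nor the proof of the lower bound used $d=1$.

Sharpness follows from Lemma~\ref{lem:example}, with $r=r_0$ for (i) and $r\to r_1$ for (ii).
\end{proof}

In the remaining proofs the price is common and convex. Consequently,
\begin{equation}\label{eq:cvx}
p(0)\leq p(z)\leq C'(z)\leq p(2z).
\end{equation}
We write $W_k=p(X_k)-C'(M_k)$, so that $\delta_i^k=W_k+\xi_i^k\,p'(X_k)$.

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
\emph{Upper bound.} Choose the unit of energy so that $\norm{\bs M}_\infty=1$. For integers $j\geq2$ define
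\[
\lambda_j=p(j)-C'(1)\geq0,\qquad S_j=\{k:W_k>\lambda_j\}.
\]
The sets $S_j$ decrease with $j$ and have three properties.

(a) If $X_k>j$, then $k\in S_j$. This holds because $C'(M_k)\leq C'(1)$.

(b) If $k\in S_j$, then $X_k>j-2$. Indeed, Eq.~\eqref{eq:cvx} and convexity give $p(X_k)>p(j)-p(2)+p(0)\geq p(j-2)$.

(c) If $j\geq3$, $k\notin S_{j-1}$, and $\delta_i^k>\lambda_j$, then $\xi_i^k>1\geq\mu_i^k$. Indeed, $X_k\leq j-1$ by (a), and so
\[
\xi_i^k\,p'(X_k)>\lambda_j-\lambda_{j-1}=p(j)-p(j-1)\geq p'(j-1)\geq p'(X_k).
\]

For $j\geq3$, apply Eq.~\eqref{eq:sub} with $\lambda=\lambda_j$ and sum over the customers. A period in $S_j$ appears for every customer and contributes $X_k-M_k$. A period in $S_{j-1}\setminus S_j$ contributes at least $-M_k$. By (c), the other periods contribute at least zero. Therefore
\[
\sum\nolimits_{k\in S_j}X_k\leq\sum\nolimits_{k\in S_{j-1}}M_k\leq|S_{j-1}| .
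\]
By (b), $(j-2)|S_j|<|S_{j-1}|$ whenever $S_j\neq\emptyset$. If $\norm{\bs X}_\infty>n_T+2$, then $S_{n_T+2}\neq\emptyset$ by (a). Iterating gives $T\geq|S_2|>n_T!$, a contradiction.

\emph{Lower bound.} Fix integers $J\geq2$ and $m\geq3$, and let $\epsilon=1/m$. Build a tree whose root has level $J$ and $J(m-2)-1$ children, and in which each node of level $j<J$ has $j(m-2)$ children. Children lie one level below their parent. Each of the $J+1$ levels has at most $J!\,m^J$ nodes.

The nodes are the periods, and there is one customer per node. The customer of the root has one fixed unit there. The customer of any other node $k$ has $1-\epsilon$ fixed units at $k$, and $\epsilon$ units that she divides, with no preference, between $k$ and its parent.

Let $\bs\mu$ keep every load at its own node. Then $M_k=1$ and $\rho^k=2$ for all $k$. Hence the non-root customers are deferring customers of size $\epsilon$, the profile $\bs\mu$ is optimal, and the shiftable share is at most $\epsilon$.

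Let $\bs\xi$ move every deferrable load to the parent. A node of level $j$, including the root, then has load $1-\epsilon+j(1-2\epsilon)$. For the customer $i$ of a node $k$ with parent $l$,
\[
\pi_i^l=X_l+\epsilon=X_k+1-\epsilon=\pi_i^k .
\]
So $\bs\xi$ is an equilibrium, and its peak is at least $J(1-2/m)$.

Given a large $T$, let $m=\lceil\ln\ln T\rceil$ and let $J$ be maximal with $(J+1)!\,m^J\leq T$. Give each unused period a customer with one fixed unit. We have $\ln((J+1)!\,m^J)\leq(J+1)(\ln(J+1)+\ln m)$ for every $J$, and $\ln m=o(\ln\ln T)$. Hence $J\geq(1-o(1))\ln T/\ln\ln T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Relabel the periods so that $L=\norm{\bs X}_\infty=X_1$, and let $K=p'(L)$. If one of the inequalities for $\norm{\bs X}_\infty$ fails, then $L>2M_1$. We assume this, so that $W_1\geq p(L)-p(2M_1)>0$.

\emph{Step 1: a bound on the excess load at the peak.} For $k\geq2$ define
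\[
c_i^k=\begin{cases}\max\{W_k/W_1,\ 1/2\}\,\mu_i^k&\text{if }W_k\geq0,\\[2pt] \mu_i^k/2+|W_k|\,\xi_i^k/W_1&\text{if }W_k<0.\end{cases}
\]
In both cases $W_k(\mu_i^k-\xi_i^k)\leq W_1c_i^k$, and
\[
p'(X_k)\,\xi_i^k(\mu_i^k-\xi_i^k)\leq K(\mu_i^k)^2/4\leq K(c_i^k)^2 .
\]
Let $y_i=\xi_i^1-\mu_i^1$ and $c_i=\sum_{k\geq2}c_i^k$. If $y_i>0$, Eq.~\eqref{eq:mono} gives
\[
W_1y_i+Ky_i^2\leq\delta_i^1y_i\leq\sum\nolimits_{k\geq2}\delta_i^k(\mu_i^k-\xi_i^k)\leq W_1c_i+Kc_i^2 .
\]
Hence $y_i\leq c_i$, and this also holds if $y_i\leq0$.

By convexity, $-W_k\leq p'(M_k)(2M_k-X_k)$, and so $-W_kX_k\leq M_k^2\,p'(M_k)$. Summing $y_i\leq c_i$ over the customers yields
\begin{equation}\label{eq:key}
L-M_1\leq\sum_{k\geq2}\Gamma_k,\qquad
\Gamma_k=M_k\max\Big\{\frac{W_k}{W_1},\ \frac12+\frac{M_k\,p'(M_k)}{W_1}\Big\}.
\end{equation}

\emph{Step 2: $L\leq2\norm{\bs\mu}_1$.} Suppose not. Then $R=\sum_{k\geq2}M_k$ satisfies $2R<L-2M_1$. For $k\geq2$, convexity and Eq.~\eqref{eq:cvx} give
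\begin{align*}
W_1&\geq p(L)-p(2M_1)\geq\frac{L-2M_1}{L}\,\big(p(L)-p(0)\big)\geq\frac{L-2M_1}{L}\,W_k,\\
W_1&\geq p(L-2M_1)-p(0)\geq p(2M_k)-p(M_k)\geq M_k\,p'(M_k).
\end{align*}
By Eq.~\eqref{eq:key},
\[
L-M_1\leq R\max\Big\{\frac{L}{L-2M_1},\ \frac32\Big\}<\max\Big\{\frac L2,\ \frac34(L-2M_1)\Big\}<L-M_1 ,
\]
a contradiction. The bound on the total demand follows from $\norm{\bs\xi}_1\leq TL$.

\emph{Step 3: $L\leq(T+1)\norm{\bs M}_\infty$.} Normalize $\norm{\bs M}_\infty=1$ and suppose that $L>T+1$. Put $W_0=p(L)-C'(1)$. Then $W_1\geq W_0\geq p'(1)(L-2)>0$. Also,
\[
W_k\leq p(L)-p(M_k)=W_0+p'(1)+p(1)-p(M_k)\leq W_0+p'(1)(2-M_k).
\]
Since $M_k\leq1$ and $M_k(2-M_k)\leq1$, we get $M_kW_k\leq W_0+p'(1)$. Together with $M_k\,p'(M_k)\leq p'(1)$, this gives $\Gamma_k\leq1+1/(L-2)$. Now Eq.~\eqref{eq:key} implies
\[
L-1\leq(T-1)\,\frac{L-1}{L-2},
\]
that is, $L\leq T+1$. This is a contradiction.

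\emph{Step 4: sharpness.} By Lemma~\ref{lem:foc} it suffices to find profiles that satisfy Eq.~\eqref{eq:mono}. We fix a small $\eta>0$, then a large $K$, and then a large $N$. In both constructions $p(0)=0$, the derivative $p'$ is continuous and non-decreasing, and $p'(L-\eta)=1$. We keep $p'=1$ on $[L-\eta,L-\eta/K]$ and then raise it to $p'(L)=K$. Thus $p(L)\leq p(L-\eta)+2\eta$. The index $j$ denotes any customer other than the first.

For the first two constants let $L=2-2\eta$ and $p(z)=z$ on $[0,L-\eta]$, and set
\begin{align*}
\bs\mu_1&=(1,0,\dots,0),&\bs\xi_1&=(\tfrac12,\,L-\eta,\dots,L-\eta),\\
\bs\mu_j&=\bs0,&\bs\xi_j&=\tfrac{1}{N-1}(L-\tfrac12,\,0,\dots,0).
\end{align*}
For customer 1, the left side of Eq.~\eqref{eq:mono} is at most $1-K/4+8(T-1)$, which is negative for large $K$. For customer $j$ we have $\delta_j^1\leq-\eta+2K/(N-1)<0$ for large $N$. As $\eta\to0$ every load $X_k$ tends to $2$, while $\norm{\bs\mu}_1=1$. This also settles the third constant for $T=1$.

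For $T\geq2$, fix $2<L<T+1$. Let $p'=\eta$ on $[0,1-\eta]$ and $p'=1$ on $[1,L-\eta]$, and set
\begin{align*}
\bs\mu_1&=(1,0,\dots,0),&\bs\xi_1&=(1-\eta,\,L-\eta,\dots,L-\eta),\\
\bs\mu_j&=\tfrac{1-\eta}{N-1}(0,1,\dots,1),&\bs\xi_j&=\tfrac{1}{N-1}(L-1+\eta,\,0,\dots,0).
\end{align*}
Then $\norm{\bs M}_\infty=1$ and $X_1=L$. Uniformly in $K$ and $N$, we have $W_1=L-2+O(\eta)$ and $W_k=L-1+O(\eta)$ for $k\geq2$. For customer 1, the first term in Eq.~\eqref{eq:mono} is $-\eta(W_1+(1-\eta)K)$, and the others do not depend on $K$. Her inequality therefore holds for large $K$. For customer $j$,
\[
(N-1)\,\bs\delta_j\cdot(\bs\xi_j-\bs\mu_j)=(L-1)(L-T-1)+O(\eta)+O(K/N),
\]
which is negative for small $\eta$ and large $N$. Finally we let $L\to T+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Here $\delta_i^k=\beta(X_k-2M_k+\xi_i^k)$. In each period,
\[
\sum\nolimits_i\xi_i^k(\xi_i^k-\mu_i^k)\geq-\tfrac14\sum\nolimits_i(\mu_i^k)^2\geq-\tfrac14M_k^2 .
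\]
Summing Eq.~\eqref{eq:mono} over $i$ therefore gives
\[
0\geq\sum\nolimits_k\Big((X_k-2M_k)(X_k-M_k)-\tfrac14M_k^2\Big)=\norm{\bs X-\tfrac32\bs M}_2^2-\tfrac12\norm{\bs M}_2^2 ,
\]
which is Eq.~\eqref{eq:ball}. The two upper bounds follow from the triangle inequality and from $\norm{\bs z}_2\leq\norm{\bs z}_1\leq\sqrt T\norm{\bs z}_2$ and $\norm{\bs z}_\infty\leq\norm{\bs z}_2\leq\sqrt T\norm{\bs z}_\infty$.

For the lower bounds we again verify Eq.~\eqref{eq:mono}, with $\bs\mu_j=\bs0$ for $j\geq2$. For the total demand, take $Y>0$ with $(T-1)Y^2<\frac12$, and
\[
\bs\mu_1=(1,0,\dots,0),\qquad\bs\xi_1=(\tfrac12,0,\dots,0),\qquad\bs\xi_j=\tfrac1{N-1}(1,Y,\dots,Y).
\]
Then $\delta_1^1=0$, so customer 1 satisfies Eq.~\eqref{eq:mono}. As $N\to\infty$, the quantity $(N-1)\bs\delta_j\cdot\bs\xi_j/\beta$ tends to $(T-1)Y^2-\frac12<0$. The ratio $\frac32+(T-1)Y$ can be made arbitrarily close to $\frac32+\sqrt{(T-1)/2}$.

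For the peak, take $L=\frac32+\sqrt{(T-1)/2}$, and
\[
\bs\mu_1=(1,\dots,1),\qquad\bs\xi_1=(1,\tfrac12,\dots,\tfrac12),\qquad\bs\xi_j=\tfrac1{N-1}(L-1,1,\dots,1).
\]
Then $\xi_1^1=\mu_1^1$ and $\delta_1^k=0$ for $k\geq2$, so customer 1 satisfies Eq.~\eqref{eq:mono}. As $N\to\infty$, the quantity $(N-1)\bs\delta_j\cdot\bs\xi_j/\beta$ tends to $(L-1)(L-2)-\frac{T-1}{2}=-\frac14$. The ratio of the peaks is $L$.
\end{proof}

\end{document}
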